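# Approximate sub-game perfect strategies under model uncertainty: a doubly exponential lower bound for mean-variance problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complexity of approximate sub-game perfect strategies in the robust time-inconsistent framework of Bielecki, Chen and Cialenco. Strategies are pure and Markovian, and must be $\varepsilon$-optimal at every state. We construct a mean-variance problem with two actions, five state variables and cubic dynamics whose coefficients do not depend on the horizon $T$. For $\varepsilon\le 1/2$, the first decision of every such strategy switches $2^{2^{T-7}}$ times along a segment. An upper bound of order $2^{2^{O(T)}}$ holds for polynomial problems of this type. For smooth dynamics, no finite simulation budget determines the first decision, and Borel approximate strategies need not exist. The examples have constant confidence regions, and their transition kernels are not all equivalent. For bounded Lipschitz problems, one public random number per period yields Borel approximate strategies on a grid of singly exponential size.

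**Keywords:** model uncertainty, time-inconsistent control, sub-game perfect strategies, mean-variance criterion, lower bounds, public randomization.

**MSC2020:** 93E20, 49L20, 91G10, 14P10, 03E15.

## 1 Introduction

Our aim is to determine how simple a **sub-game perfect** strategy under **model uncertainty** can be made if an approximate one is acceptable. We work in the setting of Bielecki, Chen and Cialenco [BCC20], who combine the approach of [BM14] with adaptive robust control. They derive Bellman equations, state an existence theorem for finite action sets and equivalent transition kernels, and compute strategies by simulation and regression. They also anticipate an extension to compact action sets.

Three observations drive our results. First, a decision can turn a small difference of values into a large difference of means. Second, the variance penalty turns a difference of means back into a difference of values. Third, a pure Markovian strategy that makes different decisions at the two ends of an interval must jump somewhere, and an earlier player can search for the jump. Together they force every *approximate* strategy to perform an *exact* test of whether a real number is zero.

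Earlier work relevant to us falls into three groups.

1. *Existence.* Peleg and Yaari [PY73] showed that ties between actions can destroy exact Markovian consistent plans. Existence can be recovered through history dependence [Har85], inf-compactness of the objective at every step [BH23], or randomization [HRR95, BHWZ23]. A tolerance $\varepsilon>0$ removes the difficulty of attaining a maximum, but we show that another obstruction remains.

2. *Approximation.* Time-consistent discounted problems with Lipschitz data can be solved on grids of size polynomial in $1/\varepsilon$ [CT91]. Quantitative convergence of equilibria for time-inconsistent diffusions is studied in [Des26]. We know of no earlier lower bound on the number of switches of approximate sub-game perfect strategies.

3. *Measurability.* For Borel gambling problems and Borel parametrized games, measurability of the value can depend on axioms beyond ZFC [MPS90, PS16]. Projective determinacy is used in robust finance in [CF24]. Those works allow discontinuous data. Our data are smooth, and the discontinuities are created by time inconsistency.

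The main result, Theorem 4.1, is a lower bound on the number of switches that is doubly exponential in the horizon, at a fixed tolerance. The time-consistent problem with the same dynamics needs only $O(1/\varepsilon)$ switches. We also obtain a doubly exponential bound with a compact action set and equivalent noise laws. The doubling recursion in the proof is that of Savitch [Sav70] and of Davenport and Heintz [DH88]. The new ingredient is the zero test of Lemma 3.2, which makes that recursion available.

Section 2 sets up the problem and the examples, and Section 3 constructs the zero test. Section 4 contains the lower bound and the corresponding upper bound. Section 5 treats simulation and measurability. Section 6 shows how public randomization removes the obstruction, and Section 7 lists open questions.

## 2 Approximate sub-game perfect strategies

We recall the setting of [BCC20]. The state $Y=(X,C)$ takes values in $E_Y$. Here $X_{t+1}=S_t(X_t,\varphi_t,Z_{t+1})$, the action $\varphi_t$ lies in $A$, and $C$ is an estimator of the parameter $\theta\in\Theta$ governing the noise $Z$. We let $S$ depend on $t$, which a clock coordinate would remove. The confidence region at $(t,y)$ is $\tau(t,y)\subset\Theta$, and $Q^{a,\theta}_{y,t}$ is the one-step expectation operator.

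A *pair* $(\varphi,\psi)$ consists of maps $\varphi_t(y)\in A$ for the controller and $\psi_t(y)\in\tau(t,y)$ for nature. Let $f_t(y)$ and $g_t(y)$ be the expectations of $F(X_T)$ and $X_T$ when the pair is followed from $(t,y)$. Put

$$
J_t(y,a,\theta)=Q^{a,\theta}_{y,t}f_{t+1}+G\big(Q^{a,\theta}_{y,t}g_{t+1}\big),\qquad V_t(y)=J_t\big(y,\varphi_t(y),\psi_t(y)\big).
$$

**Definition 2.1.** A pair is *$\varepsilon$-perfect* if, for all $t<T$ and all $y$,

$$
\Big|V_t(y)-\sup_{a\in A}\inf_{\theta\in\tau(t,y)}J_t(y,a,\theta)\Big|\le\varepsilon. \tag{2.1}
$$

It is *strongly $\varepsilon$-perfect* if $\varphi_t(y)$ is an $\varepsilon$-maximizer of $\inf_\theta J_t(y,\cdot,\theta)$ and $\psi_t(y)$ is an $\varepsilon$-minimizer of $J_t(y,\varphi_t(y),\cdot)$.

For $\varepsilon=0$, condition (2.1) is [BCC20, Definition 3.1]. The strong notion implies (2.1). Our lower bounds assume only (2.1), and our upper bounds produce strongly $\varepsilon$-perfect pairs.

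The existence statement [BCC20, Theorem 3.5] takes $A$ finite and assumes:

- (A1) the transition kernels are Borel;
- (A2) $\Theta$ is compact;
- (A3) the transition laws, over all $(t,y,a,\theta)$, are equivalent.

**Remark 2.2.** A tolerance is needed even under (A1)–(A3). Take $T=1$, a constant estimator, $\tau\equiv\Theta=[0,1]$, $F(x)=x$ and $G=0$. Let $X_1\sim N(b(\theta),1)$, where $b(0)=1$ and $b(\theta)=\theta$ otherwise. The infimum in (2.1) is not attained, so there is no exact pair.

### 2.1 Two mean-variance stopping models

Let $I=[-1,1]$. In the examples $C$ is constant and $\tau\equiv\Theta$. This is the strong robust case of [BCC20, Remark 3.2]. The state is $(w,\lambda,p)$, consisting of wealth $w$, a flag $\lambda$ and a factor $p\in\mathbb R^m$. We take $F=w-w^2$ and $G=w^2$, so the criterion is $\mathbb E\,w_T-\operatorname{Var}w_T$.

In each period the controller either stops ($a=1$) or continues ($a=0$). A selector $v$ is chosen and a sign $\xi\in\{-1,1\}$ is drawn.

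***Model I.*** Here $A=\{0,1\}$, $\Theta=I$ and $Z=(\theta,\xi)$, with $\xi$ fair. The selector is $v=\theta$, so nature chooses it.

***Model II.*** Here $A=\{0,1\}\times I\times\{0,1\}$, and the controller chooses the selector as part of the action. It has a component in $I$, again written $v$, and a binary component $i$, used only in Theorem 4.1(b). The noise is $Z=\xi$, with $\mathbb P_\theta(\xi=1)=\theta$ and $\Theta=[\frac12-\eta,\frac12+\eta]$.

We say that time $t$ has *level* $k=T-t$. Put

$$
M_k=10^{k+2},\qquad L_k=M_k^2/2000,\qquad \sigma_1^2=M_1,\qquad \sigma_k^2=M_k+L_k\quad(k\ge2).
$$

The transition at level $k$ is

$$
\begin{aligned}
w'&=w+\lambda a\,\big(M_k+\sigma_k\xi+8p_1\mathbf 1_{\{k=1\}}\big),\qquad \lambda'=\lambda(1-a),\\
p'&=\tfrac{1+\xi}{2}\,\pi_k^+(p,v)+\tfrac{1-\xi}{2}\,\pi_k^-(p,v).
\end{aligned}\tag{2.2}
$$

The maps $\pi_k^\pm$ are $C^\infty$, send $I^m$ into $I^m$, and will be chosen below. We set $\pi_1^\pm=0$.

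A state $(0,1,p)$ with $p\in I^m$ is called *live* and is denoted by $p$. Omitted coordinates of a point are zero. A set described through some of the coordinates is the corresponding cylinder in $I^m$.

All expectations are finite sums, so pairs need not be assumed measurable. For $\varepsilon>0$, backward induction gives $\varepsilon$-perfect pairs of arbitrary maps.

**Remark 2.3.** Both models satisfy (A1) and (A2), and neither satisfies (A3). In Model II the transition laws are equivalent in $\theta$ for fixed $(t,y,a)$. This is the property that is checked for the portfolio example in [BCC20, Section 4]. In Model I one may instead take $\Theta=I^T$ and $Z_t=(\theta_t,\xi_t)$. The problem is then unchanged, and past observations say nothing about the parameter of the next period.

## 3 Exact tests performed by approximate strategies

Until Lemma 3.5 we take $\eta=0$ in Model II. A pair is called *nearly perfect* if (2.1) holds with $\varepsilon=1$ at all live states.

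Fix such a pair. At level $k$, let $K_k\subset I^m$ be the set of live states where the controller stops. Let $g^k(p)$ and $V^k(p)$ be the mean and the mean-variance value of terminal wealth from $p$. At level $k+1$, we say that a selector $v$ *splits* $p$ if exactly one of the points $\pi^\pm_{k+1}(p,v)$ belongs to $K_k$.

**Lemma 3.1.** *For every nearly perfect pair the following hold.*

1. *$K_1$ contains all $p$ with $p_1\ge\frac14$ and no $p$ with $p_1\le-\frac14$.*
2. *In Model I, $p\in K_{k+1}$ if and only if some selector splits $p$. In Model II, $p\in K_{k+1}$ if and only if every selector splits $p$.*
3. *For $k\ge2$, we have $V^k=-L_k$ on $K_k$ and $V^k>-L_k+4$ off $K_k$.*

*Proof.* At level 1, stopping has value $8p_1$ and continuing has value $0$. This gives the first claim.

We prove the other two by induction, together with the bounds

$$
-L_k\le V^k\le8,\qquad |g^k-M_k|\le8\ \text{ on }K_k,\qquad 0\le g^k\le M_k/5\ \text{ off }K_k. \tag{3.1}
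$$

These hold for $k=1$. Assume them for $k$, and consider level $k+1$.

Stopping has mean $M_{k+1}$ and value $-L_{k+1}=-0.05M_k^2$. Write $p^\pm=\pi^\pm_{k+1}(p,v)$. By the law of total variance, continuing with the selector $v$ has value

$$
J(v)=\frac{V^k(p^+)+V^k(p^-)}2-\frac{\big(g^k(p^+)-g^k(p^-)\big)^2}{4}. \tag{3.2}
$$

If $v$ does not split $p$, the two means differ by at most $M_k/5$. Hence

$$J(v)\ge-0.0105M_k^2>-L_{k+1}+4.$$

If $v$ splits $p$, they differ by at least $0.8M_k-8\ge0.7M_k$. Hence

$$J(v)\le8-0.1225M_k^2<-L_{k+1}-4.$$

The sup-inf in (2.1) equals $\max\{-L_{k+1},\inf_vJ(v)\}$ in Model I and $\max\{-L_{k+1},\sup_vJ(v)\}$ in Model II. Suppose the splitting condition of the second claim holds. Then the sup-inf is $-L_{k+1}$, and stopping is the only move with value within $1$ of it. Otherwise the sup-inf is at least $-L_{k+1}+4$, so the pair must continue with a selector that does not split $p$.

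This proves the second and third claims at level $k+1$. A continuing move has value at most $8$ and mean in $[0,M_k+8]\subset[0,M_{k+1}/5]$, so (3.1) persists. ∎

The set $K_1$ is arbitrary in the band $|p_1|<\frac14$. The next lemma shows that this freedom has no effect two periods earlier. Put

$$
\pi_2^\pm(p,v)=\frac{3p_1\pm p_2}{4},\qquad \pi_3^+(p,v)=(v,p_1),\qquad
\pi_3^-=\begin{cases}(0,0)&\text{in Model I},\\ (0,1)&\text{in Model II}.\end{cases} \tag{3.3}
$$

**Lemma 3.2 (zero test).** *With the maps (3.3), every nearly perfect pair has $K_3=\{p_1\ne0\}$ in Model I and $K_3=\{p_1=0\}$ in Model II.*

*Proof.* By Lemma 3.1, in both models $(u,\delta)\in K_2$ if and only if exactly one of the points $(3u\pm\delta)/4$ lies in $K_1$. In particular $(0,0)\notin K_2$ and $(0,1)\in K_2$. Applying Lemma 3.1 again, we see that it suffices to prove

$$
\text{there is }u\in I\text{ with }(u,\delta)\in K_2\quad\Longleftrightarrow\quad\delta\neq0 .
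$$

If $\delta=0$, the two points are the same state. The strategy is Markovian, so it makes the same decision at both.

Let $\delta\ne0$, and put $x_j=-\frac14+j|\delta|/2$. Then $x_0\notin K_1$. The first $x_j$ that is at least $\frac14$ is smaller than $\frac34$, and so belongs to $K_1$. Let $j$ be the least index with $x_j\in K_1$. The midpoint $b$ of $x_{j-1}$ and $x_j$ lies in $(-\frac14,\frac12)$. Thus $u=4b/3\in I$, and the points $(3u\pm\delta)/4$ are $x_{j-1}$ and $x_j$. ∎

From now on the maps (3.3) are used at levels 2 and 3.

**Definition 3.3.** A set $P\subset I^m$ is *decided at level $k$* if either $K_k=P$ for all nearly perfect pairs, or $K_k=I^m\setminus P$ for all of them.

A set is decided exactly when its complement is. Decided sets can be combined as follows.

**Lemma 3.4.** *Let $P$ be decided at level $k$. For a suitable choice of $\pi^\pm_{k+1}$, any one of the following sets is decided at level $k+1$.*

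1. *The set of $p$ for which exactly one of $\rho^+(p),\rho^-(p)$ lies in $P$. Here $\rho^\pm$ are smooth maps of $I^m$ into itself.*
2. *The set $\{p:\rho(p,v)\in P\text{ for some selector }v\}$. Here $\rho$ is smooth with values in $I^m$, and $\emptyset\ne P\ne I^m$. This set equals $K_{k+1}$ in Model I and its complement in Model II.*

*Proof.* For the first set take $\pi^\pm_{k+1}=\rho^\pm$. For the second take $\pi^+_{k+1}=\rho$, and let $\pi^-_{k+1}$ be a constant point, outside $P$ in Model I and inside $P$ in Model II. Then apply Lemma 3.1. ∎

We now restore the uncertainty in Model II.

**Lemma 3.5.** *For each $T$ there is $\eta>0$ such that, in Model II, the controller's strategy in any $\frac12$-perfect pair is nearly perfect for the model with $\eta=0$.*

*Proof.* From a live state, $|w_T|\le W:=3M_T$. In each period the law of $\xi$ is within total variation distance $2\eta$ of the fair law. Under the same strategy of the controller, the two state paths can therefore be coupled so that they agree with probability at least $1-2T\eta$.

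It follows that each $J_t(y,a,\theta)$ differs from its fair counterpart by at most $14W^2T\eta$. Choose $\eta$ so that this is at most $\frac14$. Then the left side of (2.1) changes by at most $\frac12$. ∎

We fix such an $\eta$ in Model II. All the conclusions above about stopping sets then hold for $\varepsilon$-perfect pairs with $\varepsilon\le\frac12$.

## 4 The doubly exponential bound

In this section $m=3$, and $\varphi_0(x)$ denotes the decision $a\in\{0,1\}$ at time $0$ in the live state $(x,0,0)$. Let $\kappa(x)=2x^2-1$. It maps $I$ into $I$, and its $n$-th iterate satisfies $\kappa^n(\cos\alpha)=\cos(2^n\alpha)$.

**Theorem 4.1.** *Let $0\le\varepsilon\le\frac12$.*

*(a) Take $A$, $\Theta$, $Z$ and the criterion as in Model I. There is a fixed list of seven polynomial maps of degree at most three with the following property. For every $T\ge7$, there is a problem on $\mathbb R^5$, with each $S_t$ taken from the list, in which every $\varepsilon$-perfect pair satisfies*

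$$
\varphi_0(\cos\alpha)=1\iff\cos(N\alpha)\ge0,\qquad N=2^{2^{T-7}}.
$$

*In particular, $\varphi_0$ switches $N$ times on $I$.*

*(b) For $T=2j+5$ with $j\ge0$, there is an instance of Model II on $\mathbb R^5$ in which every $\varepsilon$-perfect pair satisfies*

$$
\varphi_0(\cos\alpha)=0\iff\cos(N\alpha)\ge0,\qquad N=2^{2^{j}}.
$$

*Its dynamics are polynomial of degree at most three, with coefficients $O(10^T)$, and $\eta>0$ depends on $T$.*

*Proof.* (a) At levels 1 to 4 we use (2.2), with (3.3) and

$$
\pi_4^+=\big(p_3-\kappa(p_1)\big)/2,\qquad \pi_4^-=1 .
$$

Put $\ell=-L_4$. By Lemmas 3.1 and 3.2, we have $V^4(p)=\ell$ if $p_3=\kappa(p_1)$, and $V^4(p)>\ell+4$ otherwise.

At levels $5,\dots,T-1$ we leave $w$ and $\lambda$ unchanged. At levels $5,\dots,T-2$ we set

$$
p'=(1-a)\,(p_1,\theta,p_2)+a\,(p_2,\theta,p_3), \tag{4.1}
$$

and at level $T-1$ we set $p'=(p_1,p_2,\theta)$.

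These transitions are deterministic given $(a,\theta)$, so $J$ is the value at the next state. By induction, all values at these levels lie in $\{\ell\}\cup(\ell+4,8]$, and the sup-inf in (2.1) lies in $\{\ell\}\cup[\ell+4,8]$. Since $\varepsilon<4$, no error accumulates:

$$
V^{k+1}(p)=\ell\iff\text{for each }a\text{ there is }\theta\text{ with }V^k(p')=\ell. \tag{4.2}
$$

We claim that, for $0\le j\le T-7$,

$$
V^{5+j}(p)=\ell\iff p_2=\kappa^{2^j}(p_1)\ \text{ and }\ p_3=\kappa^{2^j}(p_2). \tag{4.3}
$$

For $j=0$ this follows from (4.1) and (4.2). Assume it for $j$. For $a=0$, condition (4.2) asks for $\theta\in I$ with $\theta=\kappa^{2^j}(p_1)$ and $p_2=\kappa^{2^j}(\theta)$. Such a $\theta$ exists exactly when $p_2=\kappa^{2^{j+1}}(p_1)$. In the same way, $a=1$ gives $p_3=\kappa^{2^{j+1}}(p_2)$. This proves (4.3).

Let $n=2^{T-7}$. One more application of (4.2) shows that $V^{T-1}(p)=\ell$ if and only if $p_2=\kappa^n(p_1)$. At level $T$ we put

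$$
w'=w+\lambda a(\ell+2),\qquad\lambda'=\lambda(1-a),\qquad p'=\big(p_1,\tfrac{1+\theta}2,0\big).
$$

Stopping has value $\ell+2$. Every continuing move has value $\ell$ or more than $\ell+4$, and nature can obtain $\ell$ exactly when $\kappa^n(p_1)\ge0$. By (2.1), the controller stops in that case and continues otherwise. Since $2^n=N$, the assertion follows. We have used seven maps, each of degree at most three and independent of $T$.

(b) Let $R_j=\{p_3=\kappa^{2^j}(p_1)\}$. We apply the second part of Lemma 3.4 repeatedly. None of the sets involved is empty or equal to $I^3$.

The map $\rho=(p_3-\kappa(p_1))/2$, applied to the set $\{p_1=0\}$, decides $R_0$ at level 4. Suppose that $R_j$ is decided at level $4+2j$. Apply the lemma to its complement, with

$$\rho=(1-i)(p_1,0,p_2)+i(p_2,0,p_3).$$

After taking complements, this decides the set on the right of (4.3) at level $5+2j$. Applying the lemma to that set with $\rho=(p_1,v,p_3)$ decides $R_{j+1}$ at level $6+2j$.

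At the top level $T=5+2j$, apply the lemma instead to $R_j$, with $\rho=(p_1,0,\frac{1+v}2)$. The continuation set is then $\{\kappa^{2^j}(p_1)\ge0\}$. Lemma 3.5 completes the proof. ∎

**Remark 4.2.** The switches cannot be avoided by discarding a small set. On any interval of values of $\alpha$, the measures of the two decision regions differ by at most $\pi/N$. So a rule with at most $s$ switches disagrees with $\varphi_0$ on a fraction at least $\frac12-\frac{s+1}{2N}$ of $[0,\pi]$.

**Remark 4.3.** Replace $G$ by $0$ in part (a), which makes the problem time-consistent. The map (4.1) only copies coordinates, and each of the other six maps is used once. The optimal values are therefore Lipschitz on live states, uniformly in $T$. Consequently an $\varepsilon$-optimal first decision with $O(1/\varepsilon)$ switches exists for every horizon.

### 4.1 An upper bound of the same order

**Proposition 4.4.** *Take $A$, $\Theta$, $Z$ and the criterion as in Model I. Let the maps $S_t$ be polynomials of degree at most $D$, with state space $\mathbb R^n$. For every $\varepsilon>0$ there is a semi-algebraic, strongly $\varepsilon$-perfect pair in which each $\varphi_t$ switches at most $2^{2^{cT}}$ times along any line. The constant $c$ depends only on $n$ and $D$.*

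*Proof.* Say that a set has *size* at most $s$, where $s\ge2$, if it is a Boolean combination of sign conditions on at most $s$ polynomials of degree at most $s$. We use quantifier elimination in the following form [BPR06, Chapter 14]. A fixed first-order formula, applied to sets of size at most $s$, defines a set of size at most $s^{c_1}$, where $c_1$ depends only on the formula.

We proceed backwards in time. Suppose that $V_{t+1}$ and $g_{t+1}$ are semi-algebraic. Then so is $J_t$, by (3.2), and it is bounded in $\theta$ for each $y$. Let $\varphi_t(y)$ be the smaller maximizer of $\inf_\theta J_t(y,\cdot,\theta)$.

The $\varepsilon$-minimizers of $J_t(y,\varphi_t(y),\cdot)$ form a nonempty finite union $U$ of points and intervals. Put $b=\inf U$. If $b\in U$, let $\psi_t(y)=b$. Otherwise let $\psi_t(y)$ be the midpoint of the largest interval $(b,b')\subset U$.

One fixed formula defines the graph of $(\varphi_t,\psi_t,V_t,g_t)$ from the graphs of $(V_{t+1},g_{t+1})$ and $S_t$. After $T$ steps, all sizes are at most $s_0^{c_1^T}$, where $s_0$ and $c_1$ depend only on $n$ and $D$. Finally, the intersection of a line with a set of size $s$ has at most $s^2$ endpoints. ∎

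## 5 Smooth dynamics

### 5.1 Algorithms based on simulation

The method of [BCC20, Section 5] accesses the dynamics through finitely many evaluations. The zero test shows that no such method has a uniform guarantee over smooth problems when (A3) is dropped.

Consider Model I with $T=4$, $m=2$, $\pi_4^+=h(v)$ and $\pi_4^-=1$. Fix $r\ge1$, and let $\mathcal H_r$ be the class of $C^\infty$ functions $h$ with $\|h\|_{C^r}\le1$.

**Theorem 5.1.** *Let $0<\varepsilon\le\frac12$ and $n\in\mathbb N$. Consider an algorithm, possibly adaptive and randomized, that knows all the data except $h$ and evaluates the dynamics at most $n$ times. Let $q(h)$ be the probability that it returns the first action of some $\varepsilon$-perfect pair at the live state $0$. Then $\inf_{h\in\mathcal H_r}q(h)\le\frac12$.*

*Proof.* By Lemmas 3.1 and 3.2, every $\varepsilon$-perfect pair stops at time $0$ if and only if $h$ has a zero in $I$. We now use the standard hidden bump argument.

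Divide $I$ into $N$ equal intervals. Let $b_j$ be a smooth function, supported in the interior of the $j$-th interval, with maximum $1$. For small $\delta>0$, the functions $h_0\equiv\delta$ and $h_j=\delta(1-b_j)$ all belong to $\mathcal H_r$.

Each evaluation involves one value of $v$. Under $h_0$, some interval $j$ is therefore queried with probability at most $n/N$. Until that interval is queried, the algorithm behaves identically under $h_0$ and $h_j$. The correct actions differ, so $q(h_0)+q(h_j)\le1+n/N$. Let $N\to\infty$. ∎

### 5.2 Measurability

Recall that the $\boldsymbol\Sigma^1_1$ sets are the analytic sets, and that the $\boldsymbol\Sigma^1_{n+1}$ sets are the projections of complements of $\boldsymbol\Sigma^1_n$ sets. A set is *projective* if it belongs to one of these classes.

**Theorem 5.2.** *Let $B$ be a nonempty proper $\boldsymbol\Sigma^1_n$ subset of $I$, and let $\varepsilon\le\frac12$. Each model has an instance with $C^\infty$ dynamics, $m=n+2$ and $T=n+5$, such that every $\varepsilon$-perfect pair has $K_T=\{p_1\in B\}$ in Model I and $K_T=\{p_1\notin B\}$ in Model II.*

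*Proof.* Every analytic subset of a cube is the projection of a $G_\delta$ subset of the cube of one higher dimension. In the definition of the higher classes, one may project along $I$ [Kec95, Sections 14 and 37]. Hence there is a $G_\delta$ set $O\subset I^{n+1}$ such that

$$
x\in B\iff\exists v_1\,\neg\,\exists v_2\,\neg\cdots\neg\,\exists v_n\ (x,v_1,\dots,v_n)\in O. \tag{5.1}
$$

Write $I^{n+1}\setminus O=\bigcup_{j\ge1}D_j$ with each $D_j$ closed. The set

$$
H=\big(I^{n+1}\times\{0\}\big)\cup\bigcup_{j\ge1}\big(D_j\times\{1/j\}\big)
$$

is closed. By Whitney's theorem on zero sets, $H=\{h=0\}$ for some $C^\infty$ function $h$ with $|h|\le1$.

Apply the first part of Lemma 3.4 to the set $\{p_1=0\}$, with $\rho^+(p)=h(p)$ and $\rho^-(p)=p_{n+2}$. This decides $H\setminus\{p_{n+2}=0\}$ at level 4. Its projection along the last coordinate is $I^{n+1}\setminus O$. The second part of Lemma 3.4 decides this projection at level 5.

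Next, $n$ further applications of the second part, each to the complement of the preceding set, supply the quantifiers in (5.1). No intermediate set is empty or full, since otherwise $B$ would be. In Model II we conclude by Lemma 3.5. ∎

**Corollary 5.3.** *Let $\varepsilon\le\frac12$.*

1. *Each model has a $C^\infty$ instance with $T=6$ that has no Borel $\varepsilon$-perfect pair.*
2. *Model I has a $C^\infty$ instance with $T=7$ in which $V_0$ is not lower semi-analytic for any $\varepsilon$-perfect pair.*
3. *Under Gödel's axiom of constructibility, each model has a $C^\infty$ instance with $T=7$ that has no universally measurable $\varepsilon$-perfect pair. So, if ZFC is consistent, it does not prove that such pairs exist for all smooth instances of either model.*

*Proof.* For the first claim, take $B$ analytic and not Borel.

For the second, take $B\in\boldsymbol\Sigma^1_2$ not analytic. Both choices are possible because the projective hierarchy is strict [Kec95, Section 37]. By Lemma 3.1, on live states $\{V_0<-L_7+1\}=\{p_1\in B\}$, and this set is not analytic.

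For the third, use Gödel's theorem that, under constructibility, some $\boldsymbol\Sigma^1_2$ set is not Lebesgue measurable [Jec03, Chapter 25]. ∎

Thus the conclusions of [BCC20, Theorem 3.5] cannot be obtained by dropping (A3), even for smooth data and approximate pairs. Nor can the existence of measurable pairs be extended in ZFC to compact $A$ when only the laws of the noise are assumed equivalent.

**Remark 5.4.** The noise in Model II may be Gaussian with unknown mean. Let $Z\sim N(\theta,1)$ with $|\theta|\le\eta$, and put $\xi=\chi(Z/\eta)$. Here $\chi:\mathbb R\to I$ is smooth and equals $\operatorname{sign}z$ for $|z|\ge1$. The law of $\xi$ is within total variation distance $2\eta$ of the fair law, so the proof of Lemma 3.5 applies. The conclusions of Theorems 4.1(b) and 5.2 then hold for all universally measurable pairs. The first and third parts of Corollary 5.3 hold as stated.

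## 6 Sub-game perfect strategies with public randomization

The zero test uses the fact that the same state always produces the same decision. We now append to the state an observed variable $U_t$, uniform on $[0,1]$. These variables are independent of each other and of $Z$, and they do not enter the dynamics. Public randomization is a classical remedy for non-existence [HRR95]. We combine it with a randomly shifted grid, a standard device in quantization.

We return to the general setting of Section 2, with arbitrary $A$, and assume the following.

- (B1) $E_Y\subset\mathbb R^n$ is bounded and Borel. The functions $F$ and $G$ are Lipschitz on the convex hull of the $x$-projection of $E_Y$.
- (B2) $\tau(t,y)=\{\vartheta_t(y,s):s\in\Sigma\}$ for some index set $\Sigma$ and Borel maps $\vartheta_t(\cdot,s)$. Moreover, for every $1$-Lipschitz function $u$, the map $y\mapsto Q^{a,\vartheta_t(y,s)}_{y,t}u$ is $L$-Lipschitz, uniformly in $t,a,s$.

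Assumption (B2) allows confidence regions that move with the estimator. The instances of Models I and II satisfy both assumptions on the invariant set formed by the live states and the stopped states with suitably bounded wealth. So does the problem of Theorem 4.1(a), with constants independent of $T$.

**Theorem 6.1.** *Assume (B1) and (B2), and let $0<\varepsilon\le1$. The problem with state $(Y_t,U_t)$ has a Borel, strongly $\varepsilon$-perfect pair with the following property. For each $u$, the map $\varphi_t(\cdot,u)$ is constant on the cells of a cubic grid of mesh at least $(\varepsilon/c)^{T-t}$. The constant $c$ depends only on $n$ and on the bounds in (B1) and (B2).*

*Proof.* Let $m_t(y)$ be the average of $(f_t,g_t)(y,u)$ over $u$. It takes values in a fixed bounded convex set, and $m_T$ is Lipschitz. Suppose that the pair has been constructed after time $t$ and that $m_{t+1}$ is $\Lambda$-Lipschitz, with $\Lambda\ge1$.

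Put $q(y,a,s)=Q^{a,\vartheta_t(y,s)}_{y,t}m_{t+1}$. The criterion $J_t$ is a Lipschitz function of $q$ and does not depend on $u$. Hence $q$, $J_t$, $\inf_sJ_t$ and $\sup_a\inf_sJ_t$ are all $c_1\Lambda$-Lipschitz in $y$.

Let $\rho=\varepsilon/(8c_1\Lambda\sqrt n)$, and define the cell index

$$
j(y,u)=\big(\lfloor y_1/\rho+u\rfloor,\dots,\lfloor y_n/\rho+u\rfloor\big).
$$

The states that have index $j$ for some $u$ form a set of diameter at most $2\rho\sqrt n$. If this set is nonempty, choose one of its points. At that point choose an $\varepsilon/2$-maximizer $a_j$ of $\inf_sJ_t$, and an $\varepsilon/2$-minimizer $s_j$ for this action.

The functions above vary by at most $\varepsilon/4$ on the set. Therefore

$$
\varphi_t(y,u)=a_{j(y,u)},\qquad\psi_t(y,u)=\vartheta_t\big(y,s_{j(y,u)}\big)
$$

are Borel and satisfy both conditions for a strongly $\varepsilon$-perfect pair at time $t$.

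We have $m_t(y)=\int_0^1q(y,a_{j(y,u)},s_{j(y,u)})\,du$. The set of $u$ with $j(y,u)\neq j(y',u)$ has measure at most $\sqrt n\,|y-y'|/\rho$. Since $q$ is bounded, $m_t$ is Lipschitz with constant at most

$$c_1\Lambda+c_2/\rho\le c_3\Lambda/\varepsilon.$$

Backward induction gives the stated bound on the mesh. ∎

For the problem of Theorem 4.1(a), one public random number per period thus lowers the number of switches from $2^{2^{T-7}}$ to at most $(c/\varepsilon)^T$. For the problems of Corollary 5.3, restricted to the invariant set above, it restores Borel measurability.

## 7 Concluding remarks and open problems

A fixed tolerance does not make pure Markovian sub-game perfect strategies simple. In the polynomial class of Proposition 4.4, the worst-case number of switches is $2^{2^{\Theta(T)}}$ for $0<\varepsilon\le\frac12$, once $n\ge5$ and $D\ge3$. In the smooth class, such strategies need not even be Borel.

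Our lower bounds use constant confidence regions and kernels that violate (A3). We make no claim about the log-normal portfolio example of [BCC20]. It would be interesting to know whether the estimator in that example can play the role of $U_t$ in Theorem 6.1. We also leave open whether the singly exponential bound in that theorem is necessary when the dynamics are non-expansive.
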